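# Which Quotas Can Expire? Short-term and Permanent Interventions for Long-term Fairness in a Networked Labor Market

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Chen proposed that a temporary statistical parity constraint on entry-level hiring can bring two groups to an equality that then maintains itself. But advantage travels through neighborhoods, schools and families, which no pair of groups describes. We ask how many groups must be protected, and for how long, if every community is to end up equal. We place their labor market on an arbitrary reciprocal, positive semidefinite network of spillovers. Firms meet overlapping quotas with additive points, and the market is assumed to contract when all communities are hired at the same rate. Let $\beta\ge1$ measure feedback under group-blind hiring, and let $r(\lambda)$ count the network's nontrivial eigenvalues above $\lambda$. For a fixed $\varepsilon$ and a fixed margin of contraction, the number of quotas that can never be repealed lies between $r(1/\beta)$ and $O(r((1-\varepsilon)/\beta)\log 2\beta)$, however many communities there are. After a short-term intervention on a larger list of groups, these quotas secure equality for every subgroup from every history. Reaching equality can be exponentially harder than keeping it. In a market with feedback polynomial in $d$, exactly $d$ quotas must remain, yet any list that includes the permanent quotas and is fixed in advance needs more than $2^{d/4}$ groups to reach equality from every history. An auditor who draws groups from observed disparities avoids this cost without knowing the network.

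## 1 Introduction

A fairness constraint names the groups that it protects, and its defenders usually promise that it will one day be unnecessary. The dynamic theory of fair hiring has largely taken the names as given and examined the promise. In the model of Hu and Chen [11], a worker's cost of acquiring skills depends on the past success of her group, so group-blind hiring can carry an old disparity forward. They propose statistical parity at the entrance to the market, and argue that it equalizes the two groups' reputations and then falls out of use.

Two difficulties stand between this proposal and fairness for a whole society. First, a quota that does not bind at equality may still be what holds equality in place. If group-blind hiring amplifies small differences, repeal restarts the process that the quota had stopped. Second, the mechanism that separates two races also operates within each race, and along any other line that organizes social life. A regulator may equalize the groups on her list while inequality forms elsewhere. She cannot list every subgroup, since there are exponentially many.

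This paper treats the list itself as the object of design. Society consists of many communities with identical abilities, joined by a network through which success lowers the cost of investment. A regulator imposes parity on some possibly overlapping groups and, at a sunset date, repeals as many quotas as she can. She succeeds if all communities become equal from every starting point and stay near equality after small disturbances. We work throughout with reciprocal, positive semidefinite networks, with firms that comply by additive points, and with markets whose remaining feedback is a contraction once hiring rates are equalized.

We find that the permanent part of her task is measured by the network's spectrum. Each eigenvalue above a critical level is a pattern of advantage that group-blind hiring amplifies, and there must be at least one permanent quota for each. Conversely, it suffices to keep a number of quotas proportional to the number of eigenvalues above a slightly lower level. The factor of proportionality is logarithmic in the strength of feedback and does not depend on the number of communities. Once these groups are protected and the market is near equality, its own dynamics equalize every other subgroup. The short-term proposal of [11] is the case in which no eigenvalue reaches the critical level.

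The temporary part of her task behaves differently. Parity across the cells of a suitable partition takes the market to equality from any history, but our bound on the number of cells is exponential in the number of large eigenvalues. We show that an exponential cost is unavoidable in general for lists fixed in advance, by constructing a market with strong nonlinear spillovers in which every smaller list leaves a trap. The cost disappears if spillovers are linear, or if the regulator may define groups after seeing who has fallen behind.

Section 2 sets out the model. Section 3 gives the results on permanent and temporary quotas and then compares ways of drawing the groups. Section 4 discusses what the results mean and where they stop. Proofs are in the Appendix.

### 1.1 Related Work

Whether affirmative action can end has been debated formally at least since Coate and Loury [6]. Work on long-term fairness studies how parity changes the qualifications of two given groups [10, 13, 14, 21], and Bolte, Immorlica and Jackson [4] show that a one-time intervention can have lasting effects through referrals. Three earlier results anticipate the need for permanence. Bowles, Loury and Sethi [5] show that equality between two groups is unstable when they are sufficiently segregated; our criterion for the empty list is a network form of their condition. Müller-Itten and Öry [15] find that efficiency can require persistent intervention. Pokharel et al. [19] show that chance can create, and a small affinity advantage can entrench, a gap between two identical groups. None of these works asks which groups to protect, or how many.

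That question has been studied for a fixed population. Parity for a few groups can hide unfairness to individuals [8] and to subgroups, which motivates auditing against rich classes of groups [9, 12]. Our auditor borrows that idea. The guarantee differs because the population responds: a bounded list yields exact equality in the limit for all subgroups, including those never audited.

Technically, we draw on the principle that finitely many local averages can stabilize a dissipative system, developed for partial differential equations by Azouani and Titi [2]. Pesenson [18] proves related inequalities for averages over disjoint clusters of a graph, with constants that depend on the clusters. The count $r(\lambda)$ is the threshold rank of Arora, Barak and Steurer [1]. Oveis Gharan and Trevisan [17] approximate graphs of low threshold rank by few cut matrices, with an additive error in cut norm. Such an error can conceal an instability among small communities, so we prove a bound in operator norm. Its proof uses Rubio de Francia's majorant [20] and the idea of localizing a quadratic form to windows [7]. Our exponential lower bound uses the orthogonality of parity functions, as in statistical query lower bounds [3].

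## 2 Model

We retain the two stages of [11]. Parity is imposed in a Temporary Labor Market (TLM), and performance in a Permanent Labor Market (PLM) determines reputations. We work with discrete cohorts and take the PLM effort rule of [11] as given.

### 2.1 General Setup

Society is a set $\Omega$ of $N$ communities with population shares $\sigma_i>0$. Each community is a continuum of workers whose abilities $\theta$ have the same distribution $F$. For functions on $\Omega$ we write
$$\mathbb Ef=\sum_i\sigma_if_i,\qquad \langle f,f'\rangle=\mathbb E[ff'],\qquad \|f\|=\langle f,f\rangle^{1/2},\qquad D(f)=\|f-\mathbb Ef\|.$$
The standard deviation $D$ controls all subgroups at once: the mean of $f$ on any $S\subseteq\Omega$ is within $D(f)/\sqrt{\sigma(S)}$ of $\mathbb Ef$.

A *network* is a matrix $K$ with nonnegative entries and unit row sums that is reciprocal ($\sigma_iK_{ij}=\sigma_jK_{ji}$) and positive semidefinite for this inner product. The entry $K_{ij}$ is the share of community $i$'s peers who come from $j$. These properties hold, for example, whenever a worker meets a peer by visiting a random venue and drawing a random visitor there. The eigenvalues of $K$ lie in $[0,1]$. We let $r(\lambda)$ be the number of eigenvalues greater than $\lambda$ on the space of mean-zero functions.

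Let $y_t(i)\in[0,1]$ be the share of community $i$'s cohort $t$ that is hired and produces good outcomes. Given a memory $\tau\ge1$, reputations and the wage are
$$\pi_t=K\bar y_t,\qquad \bar y_t=\frac1\tau\sum_{j=1}^\tau y_{t-j},\qquad w_t=W(\mathbb Ey_{t-1}),$$
where $W$ is positive and continuous. An *initial history* is any choice of $y_0,\dots,y_{1-\tau}$. The setting of [11] corresponds to $N=2$ and $K=I$.

### 2.2 Temporary Labor Market

A worker facing a hiring standard $\eta\in\mathbb R$, measured for instance in log investment, meets it if her cost $c(\pi,\theta,\eta)$ is at most the wage. Cost decreases in ability, so her community's hiring rate is a function $a=A(\pi,\eta,w)$.

**(A1)** $A$ is continuously differentiable, with $A_\eta<0$ and $A_\pi\ge0$. It tends to $1$ as $\eta\to-\infty$ and to $0$ as $\eta\to\infty$.

Firms hire a share $\ell\in(0,1)$ of each cohort. Define $h(\pi,w)$ by $A(\pi,h(\pi,w),w)=\ell$. This is the standard at which a community would be hired at the average rate, and we call $z_t=h(\pi_t,w_t)$ the vector of *advantages*. By compactness there are positive constants $\kappa,m$ with $0\le h_\pi\le\kappa$ and $|A(\pi,\eta,w)-\ell|\le m|h(\pi,w)-\eta|$ for all feasible $\pi$ and $w$.

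A *list* $\mathcal S$ is a family of protected groups $S\subseteq\Omega$, each of which must be hired at rate exactly $\ell$. Firms comply through a points system: a worker's standard is a common baseline plus one adjustment for each protected group to which she belongs. Let $V$ be the span of the constants and the indicators $1_S$, $S\in\mathcal S$, and let $P$ be the orthogonal projection onto $V^\perp$. Then hiring satisfies
$$\eta_t\in V,\qquad a_t=A(\pi_t,\eta_t,w_t),\qquad a_t-\ell\perp V.\tag{1}$$
For two complementary groups this is the rule of [11]. For the empty list it is group-blind hiring.

### 2.3 Permanent Labor Market

A hired worker's chance of a good outcome depends on her investment, through her qualification, and on her ability and the wage, through her effort. Since $a$ determines $\eta$ given $\pi$ and $w$, we may write
$$y_t(i)=G(\pi_t(i),a_t(i),w_t)\in[0,1].$$

**(A2)** For some $g$, we have $|G(\pi,a,w)-G(\pi,\ell,w)|\le g|a-\ell|$ throughout.

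**(A3)** $G(\pi,\ell,W(x))$ is $\bar\alpha$-Lipschitz in $\pi$ and $\nu$-Lipschitz in $x$, where $\bar\alpha+\nu<1$.

Assumption (A3) plays the part of the contraction in [11]. It says that parity would work if every community had its own quota. It places no limit on feedback through access to jobs. It gives a unique solution of $y^*=G(y^*,\ell,W(y^*))$, and $y\equiv y^*$ is a steady-state under every list. At this *equal steady-state* all workers face the same costs and the same standard, so their prospects depend on ability alone.

**(A4)** We have $0<y^*<1$. Near the equal steady-state $G$ and $W$ are continuously differentiable, and at it $G_\pi,G_a\ge0$.

Evaluating derivatives there, set
$$\alpha=G_\pi<1,\qquad \beta=G_\pi+G_aA_\pi\ge\alpha.$$
These measure how strongly outcomes respond to reputation at a fixed hiring rate and at a fixed standard, respectively. For global statements we use $L=\max\{1,gm\kappa\}$. As an example, let abilities be normal, the wage constant, every hire equally likely to succeed, and $c=e^{\eta-\theta-\kappa\pi}$. Then $h$ is affine in $\pi$, $\alpha=0$, and varying $\kappa$ gives any $\beta>0$.

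A *program* enforces a list $\mathcal T$ until a sunset date $T$ and a sublist $\mathcal S\subseteq\mathcal T$ forever after. It *secures long-term fairness* if $y_t\to y^*$ from every initial history and the equal steady-state is (Lyapunov) stable under $\mathcal S$. Let $q^*$ be the least size of $\mathcal S$ among such programs.

| Notation | Meaning |
|---|---|
| $K$, $r(\lambda)$ | network; number of its nontrivial eigenvalues above $\lambda$ |
| $\pi_t,z_t,\eta_t,a_t,y_t$ | reputations, advantages, standards, hiring rates, good outcomes |
| $\alpha,\beta$ | feedback at equality under a fixed rate and a fixed standard |
| $\bar\alpha,L$ | global bounds on feedback at a fixed rate and through access |
| $V,P$ | span of the list and the constants; projection onto $V^\perp$ |
| $q^*$ | least number of permanent quotas |

## 3 Results

Assumptions (A1)–(A4) are in force throughout. The symbols $C$ and $O(\cdot)$ hide only absolute constants.

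### 3.1 Equilibrium Strategies and Steady-States

We begin with firms. Overlapping quotas can always be met, and hiring rates vary only to the extent that the list fails to describe advantage.

**Proposition 1.** *For every list, (1) has a unique solution. It is continuously differentiable in $(\pi_t,w_t)$ and satisfies $\|a_t-\ell\|\le m\|Pz_t\|$.*

The next result tests whether a given list can hold the market at equality. It does not involve the memory $\tau$.

**Proposition 2.** *Let $K_\alpha=K(I-\alpha K)^{-1}$. The equal steady-state is asymptotically stable if $(\beta-\alpha)\|PK_\alpha P\|<1$, and is unstable if $(\beta-\alpha)\|PK_\alpha P\|>1$. Stability always requires $\beta\|PKP\|\le1$.*

For the empty list, the test compares $\beta$ times the largest nontrivial eigenvalue of $K$ with $1$. In the two-group setting of [11], the quota can therefore expire if $\beta<1$ and cannot if $\beta>1$, although it is slack at equality in both cases. Our main theorem counts the quotas that must remain on a general network.

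**Theorem 1.** *If $\beta<1$, then $q^*=0$. If $\beta\ge1$, then for every $\varepsilon\in(0,\frac12]$,*
$$r\Big(\frac1\beta\Big)\ \le\ q^*\ \le\ \frac{C}{\varepsilon^2}\; r\Big(\frac{1-\varepsilon}{\beta}\Big)\,\log\frac{2\beta}{\varepsilon(1-\alpha)}.$$
*Under any list with fewer than $r(1/\beta)$ groups, there is an $\varepsilon_0>0$ such that arbitrarily small perturbations of the equal steady-state can lead to $D(y_t)\ge\varepsilon_0$.*

The lower bound is a count of dimensions. With too few quotas, some self-amplifying pattern of advantage averages to zero on every protected group, and the quotas never react to it. The upper bound would be equally simple if a regulator could protect eigenvectors. But a worker either belongs to a group or does not. Writing each eigenvector in binary costs a number of groups that grows with $N$, because eigenvectors can vary over many scales. The following lemma removes that dependence by using the nonnegativity of $K$.

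**Lemma 1.** *Let $K$ be a network with $d$ eigenvalues greater than $\lambda\in(0,1)$, counting the trivial one, and let $\varepsilon\in(0,1]$. There is a list of $O(d\varepsilon^{-2}\log\frac{2}{\varepsilon\lambda})$ groups for which $\|PKP\|\le(1+\varepsilon)\lambda$.*

We turn to the short-term intervention, which must carry the market to a neighborhood of equality. Put
$$\bar\lambda=\frac{1-\bar\alpha}{26L},\qquad \bar r=r(\bar\lambda),\qquad \xi=\frac{1+\bar\alpha}2<1.$$

**Theorem 2.** *There is a list $\mathcal B$ of $k=O(\bar r\log(1/\bar\lambda))$ groups with the following properties.*

*(i) Under any list containing the at most $2^k$ cells of the partition generated by $\mathcal B$, we have $D(y_t)\le\frac12\xi^{t/\tau}$ and $y_t\to y^*$, uniformly over initial histories. Hence every list under which the equal steady-state is asymptotically stable is the permanent part of a program that secures long-term fairness.*

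*(ii) If $h$ is affine in $\pi$, the same convergence holds under $\mathcal B$ itself, and $\mathcal B$ secures long-term fairness with no temporary phase.*

Neither the size of these lists nor the rate at which $D(y_t)$ falls depends on $N$, although the sunset date may. In part (i), the temporary list protects all intersections of the groups in $\mathcal B$. One might suspect that its exponential size is an artifact of the proof. It is not.

**Theorem 3.** *For every sufficiently large even $d$ and every $\tau$, there is a market with $K$ of rank $d+1$, $\bar\alpha=\nu=0$, $\beta=d^7$ and $L=O(d^7)$, in which $q^*=d$ and the following holds. Let $\mathcal S$ be any list under which the equal steady-state is stable, and let $\mathcal T\supseteq\mathcal S$ have at most $2^{d/4}$ groups. Then from some initial history,*
$$D(a_t)\ge\tfrac17\quad\text{for all }t\ge1,$$
*whichever lists $\mathcal S\subseteq\mathcal S_t\subseteq\mathcal T$ are enforced in the successive periods.*

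The trap arises from a feature of the PLM in [11]: only sufficiently able workers exert effort. Good outcomes are then concave in the hiring rate, so a group whose jobs are spread unevenly among its communities does worse than a group with the same number of jobs spread evenly. In our construction, hiring is most uneven where reputation is lowest. Every quota is met, and yet the low reputations are reproduced. There are exponentially many nearly orthogonal patterns of this kind, and a short list must miss one of them.

### 3.2 Comparative Statics with Other Ways of Drawing Groups

Regulators often sort people into mutually exclusive categories. For permanent quotas this can be very costly. The next result also shows that both ends of Theorem 1 are attained.

**Proposition 3.** *(i) For every $\beta>1$ and $d\ge1$ there is a network with $r(1/\beta)=q^*=d$ on which any partition that makes equality stable has at least $\exp(\frac d2(1-\beta^{-1/3}))$ cells.*

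*(ii) For every $d\ge1$ and $\beta\ge16d$ there is a network of rank $d+1$ with $r(1/\beta)=d$ and $q^*\ge\frac d4\log_2(\beta/d)-3d$.*

*Both statements hold for every market with the given $\beta$.*

When $\alpha=0$ and $\beta$ exceeds a large multiple of $d^2$, part (ii) gives $q^*=\Theta(d\log\beta)$, which matches the upper bound.

So far the regulator has known the network and has fixed her groups in advance. Consider instead an auditor who knows $\kappa$ and $\bar\lambda$ and observes $z_t$ and $D(\bar y_t)$, but knows nothing about $K$. She starts from the empty list and applies the following *remedial rule* before each cohort is hired.

> If $\|Pz_t\|>13\kappa\bar\lambda D(\bar y_t)$, amend the list. Round $z_t-\min_i z_t(i)$ down to integer multiples of $\kappa\bar\lambda D(\bar y_t)$. For each binary digit of these integers, add the group of communities in which that digit is 1.

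Choose $\rho_0\in(0,1]$ such that $h_\pi$ varies by at most $\kappa\bar\lambda$ over any interval of reputations of length $\rho_0$, at every feasible wage. Call a period *calm* if all reputations lie in one such interval. If $h$ is affine in $\pi$, we may take $\rho_0=1$, and every period is calm. Write $\sigma_{\min}=\min_i\sigma_i$.

**Theorem 4.** *Under the remedial rule, $D(y_t)\le\frac12\xi^{t/\tau}$ and $y_t\to y^*$ from every initial history. Each amendment adds $O(\log\frac1{\bar\lambda\sigma_{\min}})$ groups, and only $O(\frac{\tau}{1-\bar\alpha}\log\frac2{\rho_0\sigma_{\min}})$ periods are not calm. The total number of amendments in calm periods is at most $\bar r\log_2(1/\bar\lambda)$. This last bound holds even if outcomes are perturbed arbitrarily between periods.*

Each new disparity calls for new groups, so the process might seem endless. But near equality, any disparity large enough to trigger an amendment has been amplified by the network, and the network amplifies only $\bar r$ directions. In the market of Theorem 3, the auditor creates only polynomially many groups in $d$ and $\tau$.

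## 4 Discussion

A constraint that has stopped binding is easily mistaken for one that has finished its work. In our model these are different properties. At equality no worker receives a preference under any list, and still at least $r(1/\beta)$ quotas must stay in force. Their role is to answer small disparities before those disparities grow. The number is set by the structure of social ties and the strength of their effects, so it can be lowered by integration or by policies that make investment depend less on one's peers. It cannot be lowered by running the temporary intervention longer.

The results also bear on what a protected group is. The groups that matter here are the ones that describe how advantage travels, and they may have to overlap. When they do describe it, a constraint on group averages ends in equal prospects for individuals of equal ability. When few eigenvalues are large, a short list is enough to maintain this. When many are large, as in a society of many nearly separate localities with strong feedback, no short fixed list is.

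These conclusions have limits. The lower bounds concern parity quotas on lists that are eventually fixed (Theorem 1) or drawn from a fixed family (Theorem 3). They do not cover subsidies or groups that are redrawn forever. The two bounds on $q^*$ can be far apart if many eigenvalues lie just below $1/\beta$. We have not shown that the exponential trap survives when $L$ is bounded independently of $d$. Directed networks, sampling noise in small communities, and markets that violate (A3) remain open. Finally, the groups our proofs construct need not be socially recognizable. Finding a nearly smallest list within a legally admissible class, using the test of Proposition 2, is a natural next problem.

## Appendix

We write $u\otimes u$ for the operator $f\mapsto\langle f,u\rangle u$. For a positive semidefinite operator $R=\sum_l c_l\,u_l\otimes u_l$, let $R[i]=\sum_lc_lu_l(i)^2=R_{ii}/\sigma_i$. This quantity is monotone in the semidefinite order, and $\mathbb E R[\cdot]=\operatorname{tr}R$.

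### Proof of Proposition 1

Minimize $\mathbb E\int_0^{\eta_i}(\ell-A(\pi_i,u,w))\,du$ over $\eta\in V$. By (A1), each summand is strictly convex and tends to infinity as $|\eta_i|\to\infty$. So there is a unique minimizer, characterized by $a-\ell\perp V$. The Hessian is positive definite, and the implicit function theorem gives differentiability.

Now $a_i-\ell$ has the sign of $z_i-\eta_i$, and $|a_i-\ell|\le m|z_i-\eta_i|$. Hence
$$\|a-\ell\|^2\le m\langle a-\ell,z-\eta\rangle=m\langle a-\ell,Pz\rangle\le m\|a-\ell\|\,\|Pz\|.\qquad\square$$

We record two consequences, valid under every list. We have $\mathbb E\pi_t=\mathbb E\bar y_t$ and $D(\pi_t)\le D(\bar y_t)$. So (A2), (A3) and Proposition 1 give
$$D(y_t)\le\|y_t-G(\mathbb E\bar y_t,\ell,w_t)\|\le\bar\alpha D(\bar y_t)+gm\|Pz_t\|.\tag2$$
Also $\|Pz_t\|\le D(z_t)\le\kappa D(\bar y_t)$. Thus $e_t=|\mathbb Ey_t-y^*|$ satisfies
$$e_t\le(\bar\alpha+\nu)\max_{1\le j\le\tau}e_{t-j}+(\bar\alpha+L)D(\bar y_t).\tag3$$

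### Proof of Proposition 2

We use the principle of linearized stability. A fixed point of a continuously differentiable map of $\mathbb R^n$ is asymptotically stable if all eigenvalues of the derivative lie inside the unit circle. It is unstable if one lies outside.

Differentiating (1) at the equal steady-state gives $\delta a=A_\pi\delta\pi+A_\eta\delta\eta+A_w\delta w$. The last two terms lie in $V$, while $\delta a\perp V$. So $\delta a=A_\pi P\delta\pi$, and
$$\delta y_t=(\alpha I+(\beta-\alpha)P)K\,\delta\bar y_t+G_wW'\,\mathbb E\delta y_{t-1}.$$
The constant and mean-zero components decouple. The constant component decays because $\alpha+|G_wW'|<1$. On mean-zero functions, the first operator has the same eigenvalues as the positive semidefinite operator
$$B=K^{1/2}(\alpha I+(\beta-\alpha)P)K^{1/2}.$$
An eigenvalue $b\ge0$ contributes the roots of $x^\tau=\frac b\tau(1+x+\dots+x^{\tau-1})$. They all lie inside the unit circle if $b<1$, and one is real and greater than $1$ if $b>1$. On constants, $B$ equals $\alpha<1$. We therefore have asymptotic stability if $\|B\|<1$ and instability if $\|B\|>1$.

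Finally,
$$I-B=(I-\alpha K)^{1/2}\big[I-(\beta-\alpha)K_\alpha^{1/2}PK_\alpha^{1/2}\big](I-\alpha K)^{1/2},$$
and $\|K_\alpha^{1/2}PK_\alpha^{1/2}\|=\|PK_\alpha P\|$. This proves the test. The last claim follows from $B\succeq\beta K^{1/2}PK^{1/2}$. $\square$

### Proof of Lemma 1

We first show how to approximate a subspace whose mass is spread evenly.

**Lemma 2.** *Let $U$ be a $j$-dimensional space of functions supported on $\Omega'\subseteq\Omega$, with $j\ge1$ and orthogonal projection $\Pi$. Suppose $\Pi[i]\le\mu/\sigma(\Omega')$ for all $i$, so that $\mu\ge j$. For every $\zeta\in(0,1)$ there are $O(j\log\frac{2\mu}{j\zeta})$ subsets of $\Omega'$ whose indicators span a space $V'$ with $\operatorname{dist}(u,V')\le\zeta\|u\|$ for all $u\in U$.*

*Proof.* Put $\Lambda=\mu/\sigma(\Omega')$. For a uniformly random orthonormal basis $u_1,\dots,u_j$ of $U$, the expectation of $u_l(i)^4$ is $3\Pi[i]^2/(j(j+2))$. Since $\mathbb E\Pi[\cdot]^2\le\Lambda j$, some basis satisfies $\sum_l\mathbb Eu_l^4\le3\Lambda$.

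Let $H^2=12\Lambda/(j\zeta^2)$ and $\Delta^2=\zeta^2/(4\sigma(\Omega'))$. Replace $u_l$ by zero where $|u_l|>H$, and elsewhere round it toward zero to a multiple of $\Delta$. The total squared error is at most
$$3\Lambda/H^2+j\Delta^2\sigma(\Omega')=j\zeta^2/2.$$
By binary expansion of its positive and negative parts, each rounded function lies in the span of $O(\log(H/\Delta))$ indicators. Here $H/\Delta=\sqrt{48\mu/j}/\zeta^2$.

Let $V'$ be the span of all these indicators. The quadratic form $\operatorname{dist}(u,V')^2$ on $U$ has trace at most $j\zeta^2/2$, so at most $j/2$ of its eigenvalues exceed $\zeta^2$. The desired inequality thus holds on the orthogonal complement in $U$ of a subspace of dimension at most $j/2$.

Repeat on that subspace until it is zero, using tolerance $\zeta2^{-s-1}$ in round $s=0,1,\dots$. The hypothesis passes to subspaces with the same $\mu$, and the tolerances sum to at most $\zeta$. As $x\log(c/x)$ increases for $x\le c/e$, round $s$ uses $O(j2^{-s}\log\frac{4^{s+1}\mu}{j\zeta})$ sets. Summing over $s$ gives the bound. $\square$

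To prove Lemma 1, set $n=\lceil8/\varepsilon\rceil$ and $M=8n^2/\lambda^2$. Let $R$ be the positive part of $K-\lambda I$. It has rank $d$ and norm at most $1$, and $R\preceq K\preceq\lambda I+R$.

*Step 1: layers.* Define $\omega=\sum_{s\ge0}2^{-s}K^sR[\cdot]$. Then
$$\omega\ge R[\cdot]\ge1-\lambda>0,\qquad K\omega\le2\omega,\qquad\mathbb E\omega\le2d.$$
For $b\in\mathbb Z$ let $\Omega_b=\{i:M^b\le\omega_i<M^{b+1}\}$, and write $f_b=1_{\Omega_b}f$.

Let $K^+$ retain the entries $K_{ij}$ for which $j$ lies at least two layers above $i$. For these pairs $\omega_j>M\omega_i$, so the rows of $K^+$ sum to at most $2/M$. By Cauchy–Schwarz,
$$\|K^+f\|^2\le\tfrac2M\,\mathbb E[K(f^2)]=\tfrac2M\|f\|^2.$$
Hence $K^{\rm far}=K^++(K^+)^*$ has norm at most $\lambda/n$, and
$$\langle f,Kf\rangle=\sum_b\langle f_b,Kf_b\rangle+2\sum_b\langle f_b,Kf_{b+1}\rangle+\langle f,K^{\rm far}f\rangle.\tag4$$
Since $K\succeq0$, we also have
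$$2\sum_b|\langle f_b,Kf_{b+1}\rangle|\le2\sum_b\langle f_b,Kf_b\rangle.\tag5$$

*Step 2: the layers contain few relevant directions.* Let $R_b$ be the compression of $R$ to functions supported on $\Omega_b$. Let $U_b$ be the span of its eigenvectors with eigenvalue above $\lambda/n^2$, and put $j_b=\dim U_b$. We claim that $\sum_bj_b\le12n^2d$.

First take the span, over even $b$, of the eigenvectors with eigenvalue above $2\lambda$. By (4), every nonzero $f$ in it has $\langle f,Kf\rangle>(2\lambda-\lambda/n)\|f\|^2\ge\lambda\|f\|^2$. So its dimension is at most $d$. The same holds for odd $b$.

Next let $\Gamma$ project onto the span, over all $b$, of the eigenvectors with eigenvalue at most $2\lambda$. On its range $\langle f_b,Kf_b\rangle\le3\lambda\|f_b\|^2$, so (4) and (5) give $\langle f,Rf\rangle\le\langle f,Kf\rangle\le10\lambda\|f\|^2$. As $\Gamma R\Gamma$ has rank at most $d$, its trace is at most $10\lambda d$. This trace is the sum of the eigenvalues in question, so at most $10n^2d$ of them exceed $\lambda/n^2$. The claim follows.

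*Step 3: the list.* The projection $\Pi_b$ onto $U_b$ satisfies $\Pi_b\preceq(n^2/\lambda)R_b$. Thus $\Pi_b[i]\le n^2M^{b+1}/\lambda$ on $\Omega_b$. Apply Lemma 2 to each nonzero $U_b$, with
$$\mu_b=\sigma(\Omega_b)\,n^2M^{b+1}/\lambda,\qquad\zeta^2=\lambda/n^2.$$
Note that $\sum_b\mu_b\le2dn^2M/\lambda$. Using $\ln x\le\ln X+x/X$ with $X=M/(\lambda\zeta)$, the total number of sets is at most a constant times
$$\sum_bj_b\ln X+\frac{2\lambda}{M}\sum_b\mu_b=O\big(n^2d\log(n/\lambda)\big).$$

*Step 4: the bound.* Let $f$ be orthogonal to all these sets. Each set lies in one layer, so $f_b$ is orthogonal to the sets of layer $b$, and $\|\Pi_bf_b\|\le\zeta\|f_b\|$. Therefore
$$\langle f_b,Rf_b\rangle\le\frac{2\lambda}{n^2}\|f_b\|^2,\qquad\langle f_b,Kf_b\rangle\le2\lambda\|f_b\|^2.$$
Let $f'$ be the restriction of $f$ to a window of $n$ consecutive layers. Cauchy–Schwarz gives $\langle f',Rf'\rangle\le\frac{2\lambda}n\|f'\|^2$, and so
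$$\langle f',(K-K^{\rm far})f'\rangle\le(1+\tfrac3n)\lambda\|f'\|^2.$$
Sum over all windows and divide by $n$. Each layer lies in $n$ windows and each adjacent pair in $n-1$, so
$$\sum_b\langle f_b,Kf_b\rangle+2\big(1-\tfrac1n\big)\sum_b\langle f_b,Kf_{b+1}\rangle\le(1+\tfrac3n)\lambda\|f\|^2.$$
By (5), the part of the middle sum in (4) that is missing here is at most $\frac{4\lambda}n\|f\|^2$. The last term of (4) is at most $\frac\lambda n\|f\|^2$. Altogether $\langle f,Kf\rangle\le(1+\frac8n)\lambda\|f\|^2\le(1+\varepsilon)\lambda\|f\|^2$. $\square$

### Proof of Theorem 1

A list with fewer than $r(1/\beta)$ groups imposes fewer linear conditions than there are mean-zero eigenvectors with eigenvalue above $1/\beta$. So some nonzero combination $f$ of these eigenvectors has $Pf=f$. Then $\beta\|PKP\|>1$, and the equal steady-state is unstable by Proposition 2.

Suppose that the initial history is within $\varepsilon_0$ of $y^*$ and that $D(y_t)\le\varepsilon_0$ for all $t$. Then (3) keeps $e_t$, and hence $\|y_t-y^*\|$, below a fixed multiple of $\varepsilon_0$. Instability therefore implies the last claim of the theorem for small enough $\varepsilon_0$.

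For the upper bounds, Theorem 2(i), whose proof does not use this theorem, reduces the task to finding a list under which the equal steady-state is asymptotically stable. Put $r'=r((1-\varepsilon)/\beta)$. If $\beta<1$ or $r'=0$, the empty list works, because then $B=\beta K$ has norm below $1$ on mean-zero functions.

Otherwise, $\tilde K=(1-\alpha)K_\alpha=(1-\alpha)\sum_{s\ge0}\alpha^sK^{s+1}$ is itself a network. An eigenvalue $x\le(1-\varepsilon)/\beta$ of $K$ becomes
$$\frac{(1-\alpha)x}{1-\alpha x}\le\lambda:=\frac{(1-\varepsilon)(1-\alpha)}{\beta-\alpha}<1.$$
So $\tilde K$ has at most $r'+1\le2r'$ eigenvalues above $\lambda$. Lemma 1 gives a list of the stated size with $\|P\tilde KP\|\le(1+\varepsilon)\lambda$. For this list $(\beta-\alpha)\|PK_\alpha P\|\le1-\varepsilon^2$, and Proposition 2 applies. $\square$

### Proof of Theorem 2

Apply Lemma 1 to the network $K^2$ with $\lambda=\bar\lambda^2$ and $\varepsilon=1$. If $\bar r=0$, take the empty list instead. We obtain a list $\mathcal B$ of the stated size whose projection satisfies $\|P_{\mathcal B}K\|\le\sqrt2\,\bar\lambda$. Hence $\|P_{\mathcal B}\pi_t\|\le\sqrt2\,\bar\lambda D(\bar y_t)$.

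In case (i), let $\hat\pi$ be the average of $\pi_t$ over each cell. The function $h(\hat\pi,w_t)$ is constant on cells, so it lies in $V$. Therefore
$$\|Pz_t\|\le\kappa\|\pi_t-\hat\pi\|\le\kappa\|P_{\mathcal B}\pi_t\|.$$
In case (ii), the inequality $\|Pz_t\|\le\kappa\|P_{\mathcal B}\pi_t\|$ holds because $h$ is affine. In both cases (2) yields
$$D(y_t)\le\xi D(\bar y_t)\le\xi\max_{1\le j\le\tau}D(y_{t-j}).\tag6$$
Initially $D\le\frac12$, so $D(y_t)\le\frac12\xi^{t/\tau}$. By (3), $e_t\to0$ uniformly over histories. Inequalities (3) and (6) also give stability, which completes (ii).

If the equal steady-state is asymptotically stable under $\mathcal S$, let $\mathcal T$ consist of $\mathcal S$ and the cells. By uniform convergence, there is a date $T$ at which the last $\tau$ outcomes lie in the basin of attraction under $\mathcal S$, whatever the initial history. $\square$

### Proof of Theorem 3

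*The market.* Let $\Omega=\{-1,1\}^d$ with equal shares, and let $K_{xx'}=2^{-d}(1+x\cdot x'/d)$. Then
$$Kf=\mathbb Ef+\frac1d\sum_j\langle f,x_j\rangle x_j,\qquad\|Kf\|_\infty\le2\|f\|.$$
Let $\ell=\frac12$ and $W\equiv1$. Let $F$ have a continuous, symmetric, positive density that is at most $1$ and equals $1$ on $[-\frac13,\frac13]$. With cost $c=e^{\eta-\theta-h(\pi)}$ we get $A=F(h(\pi)-\eta)$, for a function $h$ specified below.

Hires whose ability is in the top $\frac5{12}$ of the distribution exert effort and succeed with probability $\frac34$. Other hires succeed with probability $\frac14$. Thus
$$G(a)=\tfrac14a+\tfrac12\min\{a,\tfrac5{12}\},\qquad y^*=\tfrac13,\qquad\bar\alpha=\nu=0.$$

Put $s=d/2$. For $J\subseteq\{1,\dots,d\}$ let $\chi_J=\prod_{j\in J}x_j$. For $|J|=s$ define
$$x_J=\sum_{j\in J}x_j,\qquad\phi_J=\chi_J\,\frac{2-x_J/s}{12}=\frac{\chi_J}6-\frac1{12s}\sum_{j\in J}\chi_{J\setminus\{j\}}.$$
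Then $\frac1{12}\le|\phi_J|\le\frac14$ and $\|\phi_J\|\ge\frac16$. Treating the cases $\chi_J=\pm1$ separately gives
$$y^J:=G(\tfrac12+\phi_J)=\frac13+\frac{\phi_J}4-\frac{(1-\chi_J)(1-x_J/s)}{48}.$$
Since $s\ge3$, the terms involving $\chi_J$ have degree at least two. Therefore
$$Ky^J=\frac5{16}+\frac{x_J}{48sd}.$$

Let $\rho=1/(192sd)$. For each $n\in\{-s,-s+2,\dots,s\}$, set $h$ equal to
$$n+(-1)^{(s-n)/2}\,\frac{2-n/s}{12}$$
on the interval of radius $2\rho$ about $\frac5{16}+\frac n{48sd}$. These intervals are separated by gaps of length $4\rho$ and lie below $\frac13-\frac1{96}$. Consecutive values increase by between $\frac32$ and $\frac52$. We can therefore extend $h$ to a smooth nondecreasing function on $[0,1]$ with $h'(\frac13)=4d^7$, $h'=O(d^7)$, and $h''$ bounded by a polynomial in $d$. Assumptions (A1)–(A4) hold, with $\beta=d^7$ and $L=O(d^7)$. By construction,
$$\|\bar y_t-y^J\|\le\rho\quad\Longrightarrow\quad z_t=x_J+\phi_J.\tag7$$

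We have $r(1/\beta)=d$, and the $d$ groups $\{x_j=1\}$ give $PK=0$. So $q^*=d$, by Proposition 2 and Theorems 1 and 2.

*A pattern that the list misses.* Let $V_{\mathcal T}$ be the span associated with $\mathcal T$. Its dimension is $k\le2^{d/4}+1$. Write $\|v\|_1=\mathbb E|v|$. By Auerbach's lemma, $V_{\mathcal T}$ has a basis $v_1,\dots,v_k$ with $\|v_l\|_1=1$ such that each $v=\sum_lc_lv_l$ has $|c_l|\le\|v\|_1$.

The set $Z=\{\sum_l|v_l|>kd^5\}$ has $\sigma(Z)\le d^{-5}$. The functions $u_l=v_l1_{\Omega\setminus Z}$ satisfy $\|u_l\|^2\le kd^5$. For any $u$,
$$\langle\phi_J,u\rangle^2\le\langle\chi_J,u\rangle^2+\sum_{j\in J}\langle\chi_{J\setminus\{j\}},u\rangle^2.$$
Since the characters are orthonormal, $\sum_{|J|=s}\langle\phi_J,u\rangle^2\le d\|u\|^2$. Hence some $J$ has $\sum_l\langle\phi_J,u_l\rangle^2\le k^2d^6/\binom ds$. Fix this $J$ and put $\phi=\phi_J1_{\Omega\setminus Z}$. Then
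$$|\langle\phi,v\rangle|\le\delta\|v\|_1\quad\text{for all }v\in V_{\mathcal T},\qquad\text{where }\delta=k^{3/2}d^3\tbinom ds^{-1/2}=2^{-\Omega(d)}.\tag8$$

*The pattern persists.* Start from the constant history $y^J$. Suppose inductively that the last $\tau$ outcomes are within $\rho$ of $y^J$, so that (7) applies. Let $P_t$ be the projection for $\mathcal S_t$.

Stability under $\mathcal S$ gives $\beta\|P_{\mathcal S}KP_{\mathcal S}\|\le1$. Also $K\succeq\frac1{sd}\,x_J\otimes x_J$. Therefore
$$\|P_tx_J\|^2\le\|P_{\mathcal S}x_J\|^2\le sd/\beta\le d^{-5}.$$
Write $z_t-\eta_t=\phi+u$ with $u=e+v$, where
$$e=\phi_J1_Z+P_tx_J,\qquad v=(I-P_t)x_J-\eta_t.$$
Then $\|e\|=O(d^{-5/2})$, and $v$ lies in the span associated with $\mathcal S_t$, which is contained in $V_{\mathcal T}$.

Put $\psi=F(\phi+u)-F(\phi)$, so that $a_t=\frac12+\phi+\psi$. Pointwise, $\psi$ has the sign of $u$ and $\min\{|u|,\frac1{12}\}\le|\psi|\le|u|$. With $X=\langle\psi,u\rangle$, this gives
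$$\|\psi\|^2\le X,\qquad\|u\|_1\le\tfrac1{12}+12X.$$
The quotas imply $\langle\phi+\psi,v\rangle=0$. By (8),
$$X=\langle\psi,e\rangle-\langle\phi,v\rangle\le\tfrac12X+\tfrac12\|e\|^2+\delta\big(\|e\|+\tfrac1{12}+12X\big).$$
Thus $X=O(d^{-5})$, and $\|a_t-\frac12-\phi_J\|=O(d^{-5/2})$.

For large $d$ this is at most $\rho=1/(96d^2)$. Since $G$ is 1-Lipschitz, $\|y_t-y^J\|\le\rho$, which completes the induction. In every period, $D(a_t)\ge\frac16-\rho\ge\frac17$. $\square$

### Proof of Proposition 3

(i) On $\{-1,1\}^d$ with equal shares, let $K\chi_J=\gamma^{|J|}\chi_J$ with $\gamma=\beta^{-2/3}$. This network flips each coordinate independently with probability $(1-\gamma)/2$. Since $\beta\gamma>1>\beta\gamma^2$, we have $r(1/\beta)=d$. Under the groups $\{x_j=1\}$, the eigenvalues of $B$ on mean-zero functions are $\alpha\gamma$ and $\beta\gamma^j$ for $j\ge2$. All are below $1$, so $q^*=d$.

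Now take a partition into $k$ cells, and let $b_S\in\mathbb R^d$ be the mean of $x$ on the cell $S$. We use the standard level-1 argument [16]. By Jensen's inequality,
$$e^{|b_S|^2}\le\mathbb E[e^{b_S\cdot x}\mid S]\le e^{|b_S|^2/2}/\sigma(S).$$
Hence
$$\sum_j\|(I-P)x_j\|^2=\sum_S\sigma(S)|b_S|^2\le2\sum_S\sigma(S)\ln\frac1{\sigma(S)}\le2\ln k.$$
So some $j$ has $\|Px_j\|^2\ge1-2\ln k/d$. As $K\succeq\gamma\,x_j\otimes x_j$, stability requires $\beta\gamma(1-2\ln k/d)\le1$, which is the claim.

(ii) Let $n=\lceil\frac12\sqrt{\beta/d}\,\rceil\ge2$. Let $\Omega$ be the $d$-fold product of $n$ equally spaced points from $-1$ to $1$, with equal shares, and let $K_{xx'}=n^{-d}(1+x\cdot x'/d)$. Its nontrivial nonzero eigenvalues are $d$ copies of $\mathbb Ex_1^2/d\ge1/(3d)>1/\beta$.

Suppose a list of $k$ groups makes equality stable. Since $K\succeq\frac1d\,x_j\otimes x_j$, we have $\|Px_j\|^2\le d/\beta$ for every $j$. Call coordinate $j$ *bad* at a point if $|Px_j|\ge1/(n-1)$ there; this threshold is half the grid spacing. By Markov's inequality, each coordinate is bad on at most a quarter of $\Omega$. So at least half of the points have at most $d/2$ bad coordinates.

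The vector $((I-P)x_j)_j$ takes at most $2^k$ values, and it determines every coordinate that is not bad. Therefore $n^d/2\le2^k\cdot2^d\cdot n^{d/2}$. Taking logarithms gives $k\ge\frac d4\log_2(\beta/d)-3d$. $\square$

### Proof of Theorem 4

After an amendment, the rounded vector lies in the new span. So in every period, once any amendment has been made, $\|Pz_t\|\le13\kappa\bar\lambda D(\bar y_t)$. Then (2) gives (6), and convergence follows as before.

The range of $\pi_t$ has length at most $2D(\bar y_t)/\sqrt{\sigma_{\min}}$. Hence the integers in an amendment are at most $2/(\bar\lambda\sqrt{\sigma_{\min}})$, which bounds the number of digits. The same range is at most $\xi^{t/\tau-1}/\sqrt{\sigma_{\min}}$, which bounds the number of periods that are not calm.

Consider an amendment in a calm period, and let $P$ and $P'$ be the projections before and after it. Necessarily $D(\bar y_t)>0$. Put
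$$\hat z=\frac{z_t}{\kappa D(\bar y_t)},\qquad v=\frac{\bar y_t-\mathbb E\bar y_t}{D(\bar y_t)}.$$
Then $\|v\|=1$, $\|P\hat z\|>13\bar\lambda$ and $\|P'\hat z\|\le\bar\lambda$. Expanding $h$ about $\mathbb E\pi_t$ gives
$$\hat z=c_0+c_1Kv+e,\qquad c_0\in\mathbb R,\quad0\le c_1\le1,\quad\|e\|\le\bar\lambda.$$

Define $f=\hat z-c_0-P'\hat z$. It lies in the new span, and its distance from the old span is $\|P\hat z-P'\hat z\|\ge12\bar\lambda$. Let $U$ be the $\bar r$-dimensional span of the mean-zero eigenvectors of $K$ with eigenvalue above $\bar\lambda$. Then $f$ is the sum of a vector in $U$ of norm at most $1$ and a vector of norm at most $3\bar\lambda$.

Let $f_1,\dots,f_n$ arise in this way from $n$ amendments in calm periods. The list only grows, so the parallelepiped they span has volume
$$\|f_1\wedge\dots\wedge f_n\|\ge(12\bar\lambda)^n.$$
Expand the wedge product using the two summands of each $f_l$. Terms with more than $\bar r$ factors from $U$ vanish. Each of the at most $2^n$ other terms has norm at most $(3\bar\lambda)^{n-\bar r}$. Thus $2^n\le(3\bar\lambda)^{-\bar r}$, and $n\le\bar r\log_2(1/\bar\lambda)$. This count made no use of how the vectors $\bar y_t$ were generated, so it holds under arbitrary perturbations. $\square$
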